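# On the typical rate of the Broyden–like method at simple singular roots and its acceleration by periodic updating sequences

Claude

*Autonomous unpublished manuscript*

**Abstract** The Broyden–like method multiplies Broyden's update by parameters $\sigma_k\in(0,2)$. We determine their effect at a simple singular root of a $C^4$ mapping in any dimension, for starting points in a small cone around the null space and initial matrices near the Jacobian. For every constant $\sigma$ we find the exact r-factor of the iterates and of the matrix updates for most initial data, where "most" refers to Lebesgue measure on a one-parameter family of initial matrices. The smallest such factor is $(\sqrt{17}-3)/2$, attained only at $\sigma_*=(7+\sqrt{17})/8$. Below $\sigma_*$ the convergence is q-linear for most data. Above $\sigma_*$ the signed error ratios are asymptotically Cauchy distributed for most data, so q-linear convergence fails although iterates and matrices converge. Periodic parameters overcome the lower bound: explicit sequences of period five give arbitrarily small r-factors in every dimension, and r-order at least $2^{1/5}$ for one equation.

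**Keywords** Broyden–like method · singular roots · rate of convergence · convergence of Broyden–like matrices

**Mathematics Subject Classification** 65H10 · 90C53 · 37E10

## 1 Introduction

This work asks how much can be gained at a singular root $\bar u$ of $F:\mathbb R^n\to\mathbb R^n$ by the choice of the updating sequence $(\sigma_k)$ in the following algorithm.

> **Algorithm BL.** Given $(u^0,B_0)$ and $(\sigma_k)\subset(0,2)$, do for $k=0,1,2,\dots$
>
> - If $F(u^k)=0$, stop.
> - Solve $B_ks^k=-F(u^k)$ and set $u^{k+1}:=u^k+s^k$.
> - Set $B_{k+1}:=B_k+\sigma_kF(u^{k+1})(s^k)^T/\|s^k\|^2$.

The choice $(\sigma_k)\equiv1$ is Broyden's method [2]. Decker and Kelley [4] proved that it converges at a simple singular root with q-factor $(\sqrt5-1)/2$, provided $u^0-\bar u$ is small and nearly parallel to the null space and $B_0$ is close to $F'(u^0)$. Mannel [12] showed that the updates have the same factor.

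In [11, Theorems 7 and 8] Mannel extends the convergence of $(B_k)$ to sequences with $\sum_k|1-\sigma_k|^2<\infty$. There, q-linear convergence of the iterates is a hypothesis. That paper also reports a run with $(\sigma_k)\equiv0.9$, not covered by its theorems, whose updates decay with a factor of about $0.64$ [11, Table 15].

Let $\sigma_*:=(7+\sqrt{17})/8\approx1.3904$ and

$$
\rho(\sigma):=\begin{cases}\dfrac{2}{1+\sqrt{1+4\sigma}},&0<\sigma\le\sigma_*,\\[3mm] \sqrt{\dfrac{\sigma-1}{3\sigma-1-\sigma^2}},&\sigma_*\le\sigma<2.\end{cases}\tag{1}
$$

Our results hold under Assumption 1 and concern the initial data of Definition 1, which also makes the word "most" precise.

- For every constant $\sigma\in(0,2)$ and most initial data, the iterates and the updates have the exact r-factor $\rho(\sigma)$. In particular, $(B_k)$ converges.
- Consequently, no constant $\sigma$ has a typical r-factor below $\rho(\sigma_*)=(\sqrt{17}-3)/2\approx0.5616$. None reaches the factor $1/2$ of Newton's method.
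- For $\sigma<(5-\sqrt5)/2$ the convergence is q-linear for all data under consideration, and for $\sigma<\sigma_*$ it is q-linear for most. For $\sigma>\sigma_*$ the error ratios are unbounded for most data.
- The sequence that repeats $(1,\frac34,\frac74-h,1,1)$ has r-factor $(4h/9+O(h^2))^{1/5}$ for small $h>0$, independently of $F$ and $n$. For $n=1$ and $h=0$ its r-order is at least $2^{1/5}$.

We turn to related work. The parameter $\sigma_k$ was used by Moré and Trangenstein [13] to keep $B_k$ invertible. Newton-type methods can be accelerated at singular roots by lengthening certain steps [3,5,7,8], and our detuning by $h$ resembles the slight shortening of the ideal step in [7,8]. According to [12], no accelerated scheme with Broyden steps seems to be available apart from remarks in [5, Section 5]. Our scheme takes unit steps and needs no Jacobian after $B_0$.

The analysis leads to a scalar map of Boole type. The action of such maps on Cauchy distributions is classical [1,10]. To return from that map to Algorithm BL we adapt the idea of absolute continuity of stable manifolds, cf. [6], and give a direct proof.

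Section 2 derives the scalar map. Section 3 treats constant and Section 4 periodic updating sequences. Section 5 summarizes.

## 2 Preliminaries

### 2.1 Notation

We use the Euclidean and the spectral norm, and set $\hat s^k:=s^k/\|s^k\|$ and $\varepsilon_k:=\|B_{k+1}-B_k\|$. The letter $C$ denotes constants that may change from line to line. For $\zeta$ in the upper half-plane $\mathbb H$, the Cauchy distribution $\mu_\zeta$ has density $\operatorname{Im}\zeta/(\pi|a-\zeta|^2)$, $a\in\mathbb R$. Finally,

$$
g_\sigma(a):=1+(1-\sigma)a+\frac1a,\qquad \kappa(a):=\frac a{1+a},\qquad m(a):=\max\Big\{|a|,\frac1{|a|},\frac1{|1+a|}\Big\}.
$$

### 2.2 The assumption and the initial data

**Assumption 1** *$F$ is $C^4$ near a root $\bar u$. There holds $\ker F'(\bar u)=\langle\phi\rangle$ with $\|\phi\|=1$, and $F''(\bar u)(\phi,\phi)\notin\operatorname{img}F'(\bar u)$.*

This covers the singularities of [4,12], but asks for more smoothness. We write $u^k-\bar u=x_k\phi+y_k$ with $y_k\perp\phi$.

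**Definition 1** Let $\mathcal D_\delta$ be the set of pairs $(u^0,B)$ with

$$
0<|x_0|<\delta,\qquad \|y_0\|<\delta|x_0|,\qquad \|B-F'(u^0)\|<\delta|x_0|.
$$

For $t\in T:=[-\frac14,\frac14]$ let $B(t):=B(I+t\phi\phi^T)$. A property holds *for most initial data* if for every $\alpha>0$ there is $\delta>0$ such that, for each $(u^0,B)\in\mathcal D_\delta$, the run from $(u^0,B(t))$ has the property for all $t\in T$ outside a set of measure at most $\alpha$.

Since $\alpha$ is arbitrary, such a statement also applies to every fixed subinterval around $t=0$.

**Definition 2** Let $\rho\in(0,1)$. A run is *$\rho$-convergent* if it is infinite, all $B_k$ are invertible, and

$$
\lim_{k\to\infty}\|u^k-\bar u\|^{1/k}=\lim_{k\to\infty}\varepsilon_k^{1/k}=\rho,\qquad \|y_k\|=o(x_k^2),\qquad \min_\pm\|\hat s^k\pm\phi\|=o(|x_k|).
$$

In such a run $\sum_k\varepsilon_k<\infty$, so $(B_k)$ converges.

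### 2.3 Scaled variables

Choose an orthogonal $Q$ with $Qe_1=\phi$. Let $L$ be the invertible matrix with columns $\frac12F''(\bar u)(\phi,\phi),F'(\bar u)Qe_2,\dots,F'(\bar u)Qe_n$. Algorithm BL commutes with replacing $F$ by $L^{-1}F(\bar u+Q\,\cdot)$ and $B_k$ by $L^{-1}B_kQ$, and this maps $\mathcal D_\delta$ into $\mathcal D_{C\delta}$. We therefore assume

$$
\bar u=0,\qquad\phi=e_1,\qquad F'(0)=\operatorname{diag}(0,I),\qquad F''(0)(e_1,e_1)=2e_1,
$$

but continue to measure $\varepsilon_k$ in the original coordinates.

By Taylor's formula with integral remainder, $f(x,\eta):=F(x,x^2\eta)/x^2$ extends to a $C^2$ function near $0$ with $f(0,\eta)=(1,\eta)$. Split $f=(f_1,f_2)\in\mathbb R\times\mathbb R^{n-1}$. For $x\ne0$ write

$$
u=\begin{pmatrix}x\\x^2\eta\end{pmatrix},\qquad B=\begin{pmatrix}x\beta&c^T\\xd&D\end{pmatrix},\qquad 1+a:=\frac{\beta-c^TD^{-1}d}{f_1-c^TD^{-1}f_2}.\tag{2}
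$$

Put $z:=(\eta,d)$, $v:=(x,z)$ and $W:=(c,D-I)$, with $\|W\|:=\|c\|+\|D-I\|$. For small $v$ and $\|W\|\le\frac12$, the *state* $(a,v,W)$ determines $(u,B)$. If $n=1$, then $z$ and $W$ are absent.

The matrix $B$ is invertible if and only if $a\neq-1$. The step is then $s=(x\xi,x^2\omega)$, where

$$
\xi=-\frac1{1+a},\qquad \omega=-D^{-1}(f_2+\xi d).
$$

Suppose also that $a\ne0$. With $\kappa=\kappa(a)=1+\xi$, $q:=\xi^2+x^2\|\omega\|^2$ and $f^+:=f(x^+,\eta^+)$, one iteration reads

$$
\begin{gathered}
x^+=\kappa x,\qquad \eta^+=\frac{\eta+\omega}{\kappa^2},\qquad
\binom{\beta^+}{d^+}=\frac1\kappa\binom\beta d+\frac{\sigma\kappa\xi}{q}f^+,\\
\binom{(c^+)^T}{D^+}=\binom{c^T}{D}+\frac{\sigma\kappa^2x^2}{q}f^+\omega^T.
\end{gathered}\tag{3}
$$

These formulas define a map $\Phi_\sigma$ on states, also for $x=0$. For $v=0$ we have $\omega=0$ and $\beta^+=(1+a)^2/a-\sigma a$. Hence

$$
\Phi_\sigma(a,0,W)=(g_\sigma(a),0,W).\tag{4}
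$$

At $(a,0,0)$ the derivative of $z^+$ with respect to $z$ is

$$
(\eta,d)\mapsto\big(-\xi\kappa^{-2}d,\ (1-\sigma)\kappa^{-1}d\big).\tag{5}
$$

### 2.4 Auxiliary results

Assumption 1 is in force throughout this subsection.

**Lemma 1** *Let $w:=C_0m^N$ with $C_0$ and $N$ sufficiently large. On*

$$
U:=\{(a,v,W):\ a\notin\{0,-1\},\ \|v\|<1/w(a),\ \|W\|<1/4\}
$$

*the map $\Phi_\sigma$ is $C^2$, and its first and second derivatives are bounded by $w(a)$.*

*Proof* The map is built from finitely many sums, products, evaluations of $f$ and inversions. The inverted quantities are $1+a$, $\kappa$, $q$, $D$, $D^+$ and $f_1^+-(c^+)^T(D^+)^{-1}f_2^+$. We have $|\kappa|^{\pm1},|\xi|^{\pm1}\le2m$ and $q\ge\xi^2$.

Since $\|f_2\|\le C\|v\|$, each of $\omega$, $v^+$ and $W^+-W$ is bounded by $C\|v\|$ times a fixed power of $m$. For large $C_0$ and $N$, the last two inverses are therefore bounded, and $f$ is evaluated in a fixed small neighborhood of $0$. The chain rule bounds the derivatives by a constant times a fixed power of $m$. Enlarging $C_0$ and $N$ only shrinks $U$. □

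**Lemma 2** *For small $\delta$ and $(u^0,B)\in\mathcal D_\delta$, the state after one step from $(u^0,B(t))$ is $(g_{\sigma_0}(1+2t),0,0)+O(\delta)$. The estimate holds in $C^1(T)$, uniformly on $\mathcal D_\delta$.*

*Proof* Let $x=x_0$. Taylor's formula gives $F(u^0)=(x^2,y_0)+O(\delta x^2)$. The blocks of $B$ in (2) satisfy $\beta=2+O(\delta)$, $d=O(\delta)$ and $W=O(|x|)$.

Write $s^0=(x\xi,-y_0+x^2\tilde\omega)$. Because $\|W\|\,\|y_0\|=O(\delta x^2)$, the step equation divided by $x^2$ is

$$
\big(\operatorname{diag}(2+2t,I)+O(\delta)\big)\binom{\xi}{\tilde\omega}=-e_1+O(\delta).
$$

Its coefficients are affine in $t$. Thus $\xi=-1/(2+2t)+O(\delta)$ and $\tilde\omega=O(\delta)$ in $C^1(T)$, and $\kappa:=1+\xi$ is bounded away from zero. In the same norm, $x_1=\kappa x$ and $\eta_1=\tilde\omega/\kappa^2$ are $O(\delta)$, and

$$
s^0=x(\xi e_1+O(\delta)),\qquad B_1=B(t)+\sigma_0x\big(\kappa^2\xi^{-1}e_1e_1^T+O(\delta)\big).
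$$

Hence $d_1,W_1=O(\delta)$ and $1+a_1=(2+2t)/\kappa+\sigma_0\kappa/\xi+O(\delta)=1+g_{\sigma_0}(1+2t)+O(\delta)$. □

**Lemma 3** *Let the states of a run lie in $U$ for all $k\ge1$. Suppose that $z_k\to0$ r-linearly, that $\log m(a_k)=o(k)$, and that $\frac1k\sum_{j=1}^k\log|\kappa(a_j)|\to\log\rho<0$. Then the run is $\rho$-convergent, and*

$$
\|u^k\|=|x_k|(1+o(1)),\qquad \varepsilon_k=\sigma_k\|Le_1\|\,|a_kx_{k+1}|(1+o(1)).\tag{6}
$$

*Proof* As $a_k\notin\{0,-1\}$, the run neither stops nor breaks down. By (3), $|x_k|^{1/k}\to\rho$. Moreover, $\eta_k\to0$ and $\|\omega_k/\xi_k\|\le Cm(a_k)^2\|v_k\|\to0$. All claims follow from

$$
s^k=x_k\xi_k\,(1,\ x_k\omega_k/\xi_k),\qquad \varepsilon_k=\sigma_kx_{k+1}^2\|Lf(x_{k+1},\eta_{k+1})\|/\|s^k\|.\qquad\square
$$

The next result transfers attracting cycles of the scalar recursion $\bar a_{k+1}=g_{\sigma_k}(\bar a_k)$ to Algorithm BL.

**Lemma 4** *Let $(\sigma_k)$ have period $p$. Let $(a_k^*)\subset\mathbb R\setminus\{0,-1\}$ be a $p$-periodic orbit of the scalar recursion such that, with products over one period,*

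$$
\prod|g'_{\sigma_k}(a_k^*)|<1,\qquad \prod|1-\sigma_k|<\rho^p:=\prod|\kappa(a_k^*)|<1.\tag{7}
$$

*Let $T_1\subset T$ be compact. Suppose that for each $t\in T_1$ the orbit with $\bar a_0=1+2t$ avoids $\{0,-1\}$ and satisfies $\bar a_k-a_k^*\to0$. Then there is $\delta>0$ such that for all $(u^0,B)\in\mathcal D_\delta$ and $t\in T_1$, the run from $(u^0,B(t))$ is $\rho$-convergent and $a_k-a_k^*\to0$.*

*Proof* Consider $\Phi_{\sigma_{p-1}}\circ\dots\circ\Phi_{\sigma_0}$ in the variables $V:=(x,z,a-a_0^*)$ and $W$. By (4) it fixes all points with $V=0$. By (3)–(5), the derivative of its $V$-component with respect to $V$ is block triangular at $(V,W)=0$. The moduli of the eigenvalues are among

$$
\rho^p,\qquad 0,\qquad \rho^{-p}\prod|1-\sigma_k|,\qquad \prod|g_{\sigma_k}'(a_k^*)|,
$$

all of which are less than one. In a suitable norm and near $(V,W)=0$, one period therefore gives $\|V^+\|\le\vartheta\|V\|$ with $\vartheta<1$, as well as $\|W^+-W\|\le C\|V\|$.

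The total displacement of $W$ is thus at most $C\|V\|/(1-\vartheta)$. Hence there is an open neighborhood $\mathcal N$ of $(V,W)=0$ from which all subsequent states stay in $U$ and $V\to0$ r-linearly.

For $t\in T_1$, the state $(\bar a_1,0,0)$ reaches $\mathcal N$ at an index divisible by $p$. By continuity, so do all nearby states, without leaving $U$. Lemma 2, compactness of $T_1$ and Lemma 3 conclude the proof. □

## 3 Constant updating sequences

In this section $(\sigma_k)\equiv\sigma$ and $g:=g_\sigma$.

### 3.1 The scalar map

The finite fixed points of $g$ are the roots $a_+>1$ and $a_-\in(-1,0)$ of $\sigma a^2=a+1$. The numbers $\kappa(a_\pm)$ solve $\sigma\kappa^2+\kappa=1$, so

$$
\kappa(a_+)=\frac2{1+\sqrt{1+4\sigma}},\qquad\kappa(a_-)<-1.
$$

For $\sigma>1$ define

$$
P(a):=a^2-\frac a{\sigma-1}+\frac1{2-\sigma}.
$$

The discriminant has the sign of $-(4\sigma^2-7\sigma+2)$. Hence the roots $b_1,b_2$ of $P$ are positive and distinct for $\sigma<\sigma_*$, equal for $\sigma=\sigma_*$, and nonreal for $\sigma>\sigma_*$.

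Since $1/b_1=(2-\sigma)b_2$ and $(\sigma-1)(b_1+b_2)=1$, the map $g$ interchanges $b_1$ and $b_2$. In particular, both equal $a_+$ if $\sigma=\sigma_*$. Multiplying $g(a)-b_2=-(a-b_1)\big(\sigma-1+\frac1{ab_1}\big)$ by the analogous formula for $g(a)-b_1$ gives

$$
P(g(a))=P(a)\big[(\sigma-1)^2+(2-\sigma)(a^{-1}+a^{-2})\big].
$$

As $|g'(a)|=\sigma-1+a^{-2}$ for real $a$, we obtain

$$
|g'(a)|P(a)-P(g(a))=(\sigma-1)(2-\sigma)\frac{P(a)^2}{a^2}.\tag{8}
$$

For $\sigma>1$ the map $\zeta\mapsto\overline{g(\zeta)}$ preserves $\mathbb H$. Composing it with the Poisson extension of a bounded continuous function $\psi$ gives a bounded harmonic function with boundary values $\psi\circ g$. This yields the well-known rule, cf. [10],

$$
g_*\mu_\zeta=\mu_{\overline{g(\zeta)}}.\tag{9}
$$

**Lemma 5** *Let $\sigma<\sigma_*$. Then $|g'(a_+)|<1$, and the orbit of almost every $a>0$ avoids $\{0,-1\}$ and converges to $a_+$. If $\sigma<(5-\sqrt5)/2$, this is true for $a=1$.*

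*Proof* Let $\sigma\le1$. Then $g$ maps $(0,\infty)$ into $(1,\infty)$. For $a\ge1$ we have

$$
|g(a)-a_+|=\Big|1-\sigma-\frac1{aa_+}\Big|\,|a-a_+|\le\max\{1-\sigma,1/a_+\}\,|a-a_+|,
$$

which proves all claims.

Let $1<\sigma<\sigma_*$. As $g$ decreases on $(0,\infty)$, we have $b_1<a_+<b_2$. Thus $P(a_+)<0$, and (8) gives $|g'(a_+)|<1$.

The complement $E$ of the basin of $a_+$ in $\mathbb R\cup\{\infty\}$ satisfies $g^{-1}(E)=E$ and misses a neighborhood of $a_+$. Take $\zeta_0\in\mathbb H$ near $a_+$ and set $\zeta_{k+1}:=\overline{g(\zeta_k)}$. Then $\zeta_k\to a_+$, and (9) gives $\mu_{\zeta_0}(E)=\mu_{\zeta_k}(E)\to0$. So $E$ is a null set. Only countably many orbits meet $\{0,-1\}$.

The rational map $g\circ g$ has degree four, so $\infty,a_\pm,b_1,b_2$ are all of its fixed points. It is an increasing self-map of $(b_1,b_2)$ with the single, attracting fixed point $a_+$. Hence all orbits in this interval converge to $a_+$. Finally, $P(1)<0$ if and only if $\sigma<(5-\sqrt5)/2$. □

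For $\sigma>\sigma_*$ let $b\in\mathbb H$ be the root of $P$ and put $\mu:=\mu_b$. For $\sigma=\sigma_*$ let $b:=a_+$ and let $\mu$ be the point mass at $a_+$.

**Lemma 6** *Let $\sigma\ge\sigma_*$.*

1) *There are $\tilde b\in\mathbb H$ and a smooth $G:\mathbb R\to\mathbb R$ with $G'\le-1$ and $G'$ $\pi$-periodic, such that $A(\theta):=\operatorname{Re}\tilde b+\operatorname{Im}\tilde b\,\tan\theta$ satisfies $A\circ G=g\circ A$. If $\sigma>\sigma_*$, then $\tilde b=b$ and $\max G'<-1$.*
2) *Let $\psi$ be continuous on $\mathbb R\setminus\{0,-1\}$ with $|\psi|\le C(1+\log m)$. Then $\frac1k\sum_{j<k}\psi(g^j(a))\to\int\psi\,d\mu$ for almost every $a$.*
3) *There holds $\int\log|\kappa|\,d\mu=\log\rho(\sigma)$ and $\sigma-1<\rho(\sigma)<1$.*

*Proof* **Proof of 1):** The map $g$ is an orientation-reversing covering of the circle $\mathbb R\cup\{\infty\}$. Let $\tilde P$ be a positive quadratic with root $\tilde b\in\mathbb H$. Then $d\theta$ is proportional to $da/\tilde P$, so a lift $G$ of $g$ satisfies $-G'=|g'|\tilde P/(\tilde P\circ g)$.

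For $\sigma>\sigma_*$ take $\tilde P=P$. The quotient exceeds one by (8), and its values at $0$ and $\infty$ are $1/(2-\sigma)$ and $1/(\sigma-1)$.

For $\sigma=\sigma_*$ take $\tilde P(a):=P(a)+\iota(a_+^2+2a)$. Using $a_+^2=1/(2-\sigma)$, $2a_+=1/(\sigma-1)$ and (8), we find

$$
|g'(a)|\tilde P(a)-\tilde P(g(a))=\frac{P(a)}{a^2}\Big[(\sigma-1)(2-\sigma)P(a)+\iota\,\frac{2a+a_+}{a_+}\Big].
$$

Since $P(a)=(a-a_+)^2$, both $\tilde P$ and the bracket are positive on $\mathbb R$ for small $\iota>0$.

**Proof of 2):** For $\sigma>\sigma_*$ the measure $\mu_b$ is invariant by (9). A $C^2$ expanding circle map is ergodic with respect to Lebesgue measure [9], so Birkhoff's theorem proves the claim.

This invariance means that $\sum_{g(a)=a'}1/(|g'(a)|P(a))=1/P(a')$. By continuity the identity persists for $\sigma=\sigma_*$ and $a'\ne a_+$. Thus $da/P$ is then a σ-finite invariant measure.

For $\iota>0$ the function $\chi:=\max\{|\psi-\psi(a_+)|-\iota,0\}$ vanishes near $a_+$ and is integrable with respect to $da/P$. By Birkhoff's theorem its orbit averages converge almost everywhere to some $\bar\chi\ge0$.

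We now use the Denjoy–Wolff theorem in the following form [14, Chapter 5]: if a holomorphic self-map of $\mathbb H$ is not an automorphism and has a real fixed point with angular derivative at most one, then its iterates converge to that point. Since $g'(a_+)=-1$, this applies to $g\circ g$. Hence the sequence $\zeta_0:=i$, $\zeta_{k+1}:=\overline{g(\zeta_k)}$ tends to $a_+$.

By (9), $\int\chi\circ g^k\,d\mu_i=\int\chi\,d\mu_{\zeta_k}\to0$. Fatou's lemma gives $\bar\chi=0$ almost everywhere. Letting $\iota\to0$ along a sequence proves the claim.

**Proof of 3):** By the Poisson formula the integral equals $\log|\kappa(b)|$, and $|\kappa(b)|^2=P(0)/P(-1)=\rho(\sigma)^2$. With $\varsigma:=\sigma-1\in(0,1)$ we have

$$
\rho(\sigma)^{-2}=1+\varsigma^{-1}-\varsigma>1,\qquad 1-\varsigma^2\rho(\sigma)^{-2}=(1-\varsigma)^2(1+\varsigma)>0.\qquad\square
$$

### 3.2 Below the threshold

**Theorem 1** *Let Assumption 1 hold and let $(\sigma_k)\equiv\sigma\in(0,\sigma_*)$.*

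1) *For most initial data the run is $\rho(\sigma)$-convergent and*

$$
\lim_{k\to\infty}\frac{\|u^{k+1}-\bar u\|}{\|u^k-\bar u\|}=\lim_{k\to\infty}\frac{\varepsilon_{k+1}}{\varepsilon_k}=\rho(\sigma).
$$

2) *If $\sigma<(5-\sqrt5)/2$, there is $\delta>0$ such that this holds for every $(u^0,B_0)\in\mathcal D_\delta$.*

*Proof* Let $\rho=\rho(\sigma)=\kappa(a_+)$. Then $1-\sigma<1-\sigma\rho^2=\rho$ and $\sigma-1<\frac12<\rho$. Together with Lemma 5 this shows that $a_+$ satisfies (7) with $p=1$.

By Lemma 5 we may apply Lemma 4 to a compact $T_1$ whose complement in $T$ has measure at most $\alpha$. Under the assumption of 2) we may apply it to $T_1=\{0\}$. The two limits follow from (6) and $a_k\to a_+$. □

*Remark 1* We have $\rho(1)=(\sqrt5-1)/2$, as in [4,12]. The value $\rho(0.9)\approx0.636$ agrees with [11, Table 15].

### 3.3 At and above the threshold

**Theorem 2** *Let Assumption 1 hold and let $(\sigma_k)\equiv\sigma\in[\sigma_*,2)$. For most initial data the following statements hold.*

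1) *The run is $\rho(\sigma)$-convergent.*
2) *If $\sigma>\sigma_*$, the empirical distribution of the ratios $x_{k+1}/x_k$ converges weakly to $\mu_{\kappa(b)}$. In particular, every point of $[0,\infty]$ is a cluster point of $\|u^{k+1}-\bar u\|/\|u^k-\bar u\|$.*

*Proof* We show that most orbits of $G$ are shadowed by a run, and that this correspondence almost preserves length.

**Step 1: Estimates for one iteration.** We replace $a$ by the angle $\theta$ from Lemma 6 and write $\kappa(\theta),w(\theta)$ for $\kappa(A(\theta)),w(A(\theta))$. Let $A^{-1}$ be the branch with values in $(-\frac\pi2,\frac\pi2)$, and set

$$
\theta^+:=G(\theta)+e,\qquad e:=A^{-1}(a^+)-A^{-1}(g(a)).
$$

Then $A(\theta^+)=a^+$. After enlarging $C_0$ and $N$, the first and second derivatives of $e$, $v^+$ and $W^+-W$ with respect to $(\theta,v,W)$ are bounded by $w$ on $U$. By (4) these three functions vanish for $v=0$. Their derivatives with respect to $\theta$ and $W$ are therefore bounded by $Cw\|v\|$.

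For $\tau\in(0,1)$ put

$$
|z|_\tau:=\|d\|+\tau\|\eta\|,\qquad\lambda:=\frac{\sigma-1}{|\kappa|}+2\tau w.
$$

As $\tau\to0$, dominated convergence and Lemma 6 3) give $\int\log\lambda\,d\mu\to\log((\sigma-1)/\rho(\sigma))<0$. Fix $\tau$ and $\gamma>0$ such that $\int\log\lambda\,d\mu$ and $\log\rho(\sigma)$ are both less than $-10\gamma$.

By (5) and the bound on the second derivatives, $\partial_zz^+$ has $|\cdot|_\tau$-norm at most $\lambda$ on the part $U'$ of $U$ where $\|v\|+\|W\|$ is below a suitable constant. On $U'$ we thus have

$$
|z^+|_\tau\le\lambda|z|_\tau+Cw|x|,\qquad |e|+\|W^+-W\|\le Cw\|v\|.\tag{10}
$$

Let a dot denote differentiation along a curve of states, and put $R:=\|v\|(|\dot\theta|+\|\dot W\|)$. Then also

$$
\begin{gathered}
|\dot x^+|\le|\kappa||\dot x|+CwR,\qquad |\dot z^+|_\tau\le\lambda|\dot z|_\tau+Cw(|\dot x|+R),\\
|\dot e|+\|\dot W^+-\dot W\|\le Cw(\|\dot v\|+R).
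\end{gathered}\tag{11}
$$

Fix $(u^0,B)\in\mathcal D_\delta$. We parametrize the runs by $\theta_0\in\Theta:=A^{-1}([\frac12,\frac32])$ through $A(\theta_0)=1+2t$, and the dot now means $d/d\theta_0$. Put $e_0:=A^{-1}(a_1)-A^{-1}(g(1+2t))$ and $\theta_1:=G(\theta_0)+e_0$. By Lemma 2, $e_0,v_1,W_1$ and their derivatives are $O(\delta)$.

**Step 2: Good scalar orbits.** Write $\bar\theta_k:=G^k(\bar\theta)$. For almost every $\bar\theta$, the limits in Lemma 6 2) hold for $\log w$, $\log\lambda$ and $\log|\kappa|$. If $\sigma>\sigma_*$, then $(\bar\theta_k)$ is also equidistributed modulo $\pi$ for almost every $\bar\theta$. For each such $\bar\theta$ there is $K$ such that, for all $0\le j\le k$,

$$
w(\bar\theta_k)\le Ke^{\gamma k},\qquad \prod_{i=j}^{k-1}\ell(\bar\theta_i)\le Ke^{\gamma k-10\gamma(k-j)}\quad\text{for }\ell\in\{\lambda,|\kappa|\}.\tag{12}
$$

Given $\alpha>0$, choose one $K$ and a compact set $\Omega\subset\Theta$ of such points that has distance at least $1/K$ from $\partial\Theta$ and whose complement in $\Theta$ has measure at most $\alpha$.

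Let $r_k:=re^{-2\gamma k}$ with $0<r\le1/K$. We take first $r$ and then $\delta/r$ small. Constants may depend on $K$, but not on $r$, $\delta$, $k$, $\bar\theta\in\Omega$ or $(u^0,B)$.

Let $S$ be the set on which $A\in\{0,-1,\infty\}$. The function $m\circ A$ is comparable to $1/\operatorname{dist}(\cdot,S)$. The functions $\log w$, $\log\lambda$ and $\log|\kappa|$ have local Lipschitz constant at most $C/\operatorname{dist}(\cdot,S)$. By (12) each of them varies by at most $Cre^{-\gamma k}$ on $[\bar\theta_k-r_k,\bar\theta_k+r_k]$. These variations are summable. For small $r$, any sequence that stays in these intervals therefore satisfies (12) with $2K$ in place of $K$.

**Step 3: Runs that follow a good orbit.** For $\bar\theta\in\Omega$ let

$$
J_k(\bar\theta):=\{\theta_0:\ |\theta_j-\bar\theta_j|\le r_j\text{ for }0\le j\le k\},
$$

and let $\theta_0\in J_k(\bar\theta)$. We repeatedly use the following consequence of (12) and variation of constants. If $\nu\le9$ and $\ell\in\{\lambda,|\kappa|\}$, then

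$$
Y_1\le C\delta,\quad Y_{j+1}\le\ell(\theta_j)Y_j+C\delta e^{-\nu\gamma j}\quad\Longrightarrow\quad Y_j\le C'\delta e^{-(\nu-1)\gamma j}.\tag{13}
$$

As long as the preceding states lie in $U'$, (12) gives $|x_j|\le C\delta e^{-9\gamma j}$. Then (10) and (13) give

$$
\|v_j\|\le C\delta e^{-7\gamma j},\qquad \|W_j\|\le C\delta,\qquad |e_{j-1}|\le C\delta e^{-6\gamma j}.\tag{14}
$$

For small $\delta$ and $j\le k$, these bounds place the $j$-th state in $U'$. By induction, (14) holds for $1\le j\le k+1$.

Next put $\Gamma_j:=\prod_{i<j}|G'(\theta_i)|$, which is nondecreasing. Suppose that $|\dot\theta_j|\le2\Gamma_j$ and $\|\dot W_j\|\le\Gamma_j$ up to some index not exceeding $k$. Dividing (11) by $\Gamma_{j+1}$ and using (13) and (14), we obtain successively, up to that index,

$$
\frac{|\dot x_j|}{\Gamma_j}\le C\delta e^{-5\gamma j},\qquad \frac{|\dot z_j|_\tau}{\Gamma_j}\le C\delta e^{-3\gamma j},\qquad \frac{|\dot e_j|+\|\dot W_{j+1}-\dot W_j\|}{\Gamma_j}\le C\delta e^{-2\gamma j}.
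$$

Since $\dot\theta_{j+1}=G'(\theta_j)\dot\theta_j+\dot e_j$, summation yields $(-1)^j\dot\theta_j/\Gamma_j=1+O(\delta)$ and $\|\dot W_j\|\le C\delta\Gamma_j$ at the next index. This closes the induction for small $\delta$. As $\log|G'|$ is Lipschitz and $\sum_jr_j=O(r)$, we conclude that

$$
\dot\theta_{k+1}=(G^{k+1})'(\bar\theta)\,(1+O(r))\qquad\text{on }J_k(\bar\theta).\tag{15}
$$

**Step 4: Shadowing.** We claim that $J_k(\bar\theta)$ is a compact interval that $\theta_k$ maps monotonically onto $[\bar\theta_k-r_k,\bar\theta_k+r_k]$. This is clear for $k=0$.

If it holds for $k$, then $\theta_{k+1}$ is strictly monotone on $J_k(\bar\theta)$ by (15). Since $|G'|\ge1$, its values at the endpoints lie on opposite sides of $\bar\theta_{k+1}$, at distance at least $r_k-C\delta e^{-6\gamma k}\ge r_{k+1}$. This proves the claim for $k+1$.

Choose $\Pi(\bar\theta)\in\bigcap_kJ_k(\bar\theta)$. Along the corresponding run we have $|\theta_k-\bar\theta_k|\le|\theta_{k+1}-\bar\theta_{k+1}|+|e_k|$ and $\theta_k-\bar\theta_k\to0$. Hence

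$$
|\theta_k-\bar\theta_k|\le C\delta e^{-6\gamma k}.\tag{16}
$$

By Step 2, the averages of $\log w$ and $\log|\kappa|$ along this run have the same limits as along $(\bar\theta_k)$. In particular, $\log m(a_k)=o(k)$. Now (14), Lemma 6 3) and Lemma 3 give 1).

If $\sigma>\sigma_*$, then $(\theta_k)$ is equidistributed modulo $\pi$. So $x_{k+1}/x_k=\kappa(a_k)$ has the limit distribution $\kappa_*\mu_b=\mu_{\kappa(b)}$. Together with (6) this gives 2).

**Step 5: The measure of $\Pi(\Omega)$.** Let $\bar\theta\ne\bar\theta'$ belong to $\Omega$. The distances $\Delta_j:=|\bar\theta_j-\bar\theta'_j|$ are nondecreasing, so there is a first $k$ with $\Delta_k>r_k/2$. By (16),

$$
|\theta_k(\Pi(\bar\theta))-\theta_k(\Pi(\bar\theta'))|=\Delta_k\,(1+O(\delta/r)).
$$

If $k\ge1$, then (16) also shows that $\Pi(\bar\theta')\in J_{k-1}(\bar\theta)$. On this interval $\dot\theta_k=(G^k)'(\bar\theta)(1+O(r))$ by (15). The same estimate holds for $(G^k)'$ between $\bar\theta$ and $\bar\theta'$, because $\Delta_j\le r_j$ for $j<k$. Two applications of the mean value theorem give

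$$
|\Pi(\bar\theta)-\Pi(\bar\theta')|=|\bar\theta-\bar\theta'|\,(1+O(r+\delta/r)).
$$

For $k=0$ this is the preceding formula.

Thus $\Pi$ is bi-Lipschitz with constants arbitrarily close to one, and we can ensure that $\Theta\setminus\Pi(\Omega)$ has measure at most $2\alpha$. Since $t$ is a fixed smooth function of $\theta_0$ and $\alpha$ is arbitrary, the theorem follows. □

**Corollary 1** *Let Assumption 1 hold. For every constant updating sequence $(\sigma_k)\equiv\sigma\in(0,2)$ and most initial data,*

$$
\lim_{k\to\infty}\|u^k-\bar u\|^{1/k}=\lim_{k\to\infty}\varepsilon_k^{1/k}\ \ge\ \frac{\sqrt{17}-3}2,
$$

*with equality if and only if $\sigma=\sigma_*$.*

*Proof* The first branch of (1) is strictly decreasing. The second is strictly increasing by the formula for $\rho(\sigma)^{-2}$ in the proof of Lemma 6. Now apply Theorems 1 and 2. □

### 3.4 The exceptional set cannot be removed

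**Example 1** Let $F(x,y)=(x^2,y)$, $u^0=(x_0,0)$ with $x_0\neq0$, and $B=F'(u^0)$. Then $z_k=0$, $W_k=0$ and $a_k=g^k(1+2t)$ hold exactly.

1) Let $\sigma=(5-\sqrt5)/2$ and $t=0$. Since $P(1)=0$, the ratios $x_{k+1}/x_k$ alternate between $1/2$ and $(\sqrt5-1)/2$. Hence Theorem 1 2) fails at the endpoint of its range. The r-factor of this exceptional run is about $0.556$, so "most" cannot be dropped from Corollary 1.

2) Let $\sigma>\sigma_*$. Then $(u^k)$ is *unbounded* for a residual set of $t\in T$, however small $x_0$ is.

To prove 2), note that by Lemma 6 1) every interval contains a point $a$ with $g^j(a)=a_-$ for some $j$. Its orbit avoids $0$, so the product of the first $j$ factors $|\kappa|$ is bounded below near $a$. Nearby orbits then remain arbitrarily long near $a_-$, where $|\kappa|>1$. Only countably many orbits meet $\{0,-1\}$. For each $M$, the set of $t$ whose run reaches $|x_k|>M$ is therefore open and dense, and Baire's theorem applies.

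## 4 Periodic updating sequences

For $F(u)=u^2$, $u^0=1$ and $B_0=2$, the parameters $1,\frac34,\frac74$ produce the iterates $\frac12,\frac13,\frac29,0$. The following result shows that two further Broyden updates turn this computation into a stable cycle.

**Theorem 3** *Let $(\sigma_k)_{k\ge0}$ repeat the block $(1,\frac34,\frac74-h,1,1)$.*

1) *There are $h_0>0$ and numbers $\rho_h\in(0,1)$ with $\rho_h^5=\frac49h+O(h^2)$, independent of $F$ and $n$, with the following property. If $0<h\le h_0$ and Assumption 1 holds, then there is $\delta>0$ such that every run from $\mathcal D_\delta$ is $\rho_h$-convergent and*

$$
\lim_{k\to\infty}\frac{\|u^{k+5}-\bar u\|}{\|u^k-\bar u\|}=\rho_h^5.
$$

2) *If $h=0$, $n=1$ and Assumption 1 holds, then there is $\delta>0$ such that every run from $\mathcal D_\delta$ either terminates at $\bar u$ or converges to $\bar u$ with r-order at least $2^{1/5}$.*

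*Proof* **Proof of 1):** We have

$$
g_1(1)=2,\qquad g_{3/4}(a)=2+\frac{(a-2)^2}{4a},\qquad g_{7/4-h}(2)=2h,\qquad g_1(g_1(a))=1+\frac a{1+a}.
$$

For $\bar a_0=1+\iota$ with small $\iota$ and $h$, the scalar recursion therefore gives

$$
\bar a_1=2+O(\iota),\qquad \bar a_2=2+O(\iota^2),\qquad \bar a_3=2h+O(\iota^2),
$$

$$
\bar a_4=1+1/\bar a_3,\qquad \bar a_5=1+2h+O(\iota^2+h^2).
$$

The return map $\bar a_0\mapsto\bar a_5$ is smooth near $(\iota,h)=(0,0)$, and its derivative is $O(\iota)$ because $g_{3/4}'(2)=0$. For small $h>0$ it is thus a contraction of $[1,1+3h]$ into itself, and all intermediate values are positive.

Hence the orbit of $\bar a_0=1$ avoids $\{0,-1\}$ and tends to an attracting cycle $(a_k^*)$ with

$$
\rho_h^5:=\prod_{k=0}^4\kappa(a_k^*)=\frac12\cdot\frac23\cdot\frac23\cdot2h\cdot1\cdot(1+O(h)).
$$

Since $\prod|1-\sigma_k|=0$, condition (7) holds. Lemma 4 with $T_1=\{0\}$ and (6) prove the claim.

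**Proof of 2):** Here $F(x)=x^2f(x)$ with $f(0)=1$, and $B_k=(1+a_k)x_kf(x_k)$. Let $k$ be a multiple of five, and suppose that $x_k\neq0$ and that $M_k:=(a_k-1)^2+|x_k|$ is small.

The next three iterations start near $a=1,2,2$, where $a^+=g_\sigma(a)+O(|x|)$ by Lemma 1 and (4). Thus $a_{k+2}=2+O(M_k)$ and $a_{k+3}=O(M_k)$, while $x_{k+1},x_{k+2},x_{k+3}$ are comparable to $x_k$.

If $a_{k+3}=0$, the run terminates with $x_{k+4}=0$. Otherwise $0\ne x_{k+4}/x_{k+3}=O(M_k)$. The last two updates of the block are secant updates, and the divided difference of $F$ at $x,x'$ is $x+x'+O(x^2+x'^2)$. Consequently,

$$
B_{k+4}=x_{k+3}(1+O(M_k)),\qquad x_{k+5}=x_{k+4}(1+O(M_k)),\qquad B_{k+5}=2x_{k+5}(1+O(M_k)).
$$

It follows that $a_{k+5}=1+O(M_k)$ and $|x_{k+5}|\le CM_k|x_k|$. Hence $M_{k+5}\le CM_k^2$. Since $M_0=O(\delta)$ and $|x_{k+j}|\le CM_k$ for $0\le j\le4$, the claim follows. □

*Remark 2* In 1), $\delta$ depends on $h$. For small $h\geq0$ the sequences of Theorem 3 lie in $[\frac34,\frac74]$, so they retain local q-superlinear convergence at regular roots [11, Theorem 1]. One need not know in advance which of the two types of root is present.

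## 5 Summary

At a simple singular root of a $C^4$ mapping, the Broyden–like method with constant parameter $\sigma$ has the r-factor (1) for most initial data, and its matrices converge. For these runs the condition $\sum_k|1-\sigma_k|^2<\infty$ of [11] is not needed. The q-linear theory of [4,11,12] extends, for most data, to all $\sigma<\sigma_*$ and to no $\sigma>\sigma_*$. The best typical factor of a constant parameter is $(\sqrt{17}-3)/2$.

Sequences of period five admit no positive lower bound on the r-factor in any dimension. We have proved superlinear convergence only for $n=1$. Whether a fixed updating sequence achieves it for $n\ge2$ remains open.
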